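# Global accuracy from stationarity certificates in short-memory shooting for a class of differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

ODE calibration by shooting is nonconvex, so a stationarity certificate ordinarily says nothing about the distance to the true parameter. This paper obtains such a bound for correctly specified models $y^{(d)}=G(t,y,\dots,y^{(d-1)},\theta)$ in which only $y$ is measured and $G$ satisfies a multiplier condition. The condition holds when $G$ is affine or linear-fractional in $\theta$, with arbitrary smooth dependence on the state. Trajectories must stay in a fixed compact set, and the criterion must have short memory, obtained through independent restarts or exponential weights. For a noise-free continuous record, every stationary point is then an exact fit under least-squares, Huber, absolute-deviation and arctangent losses. For analytic identifiable models sampled at random times, with symmetric unimodal noise and a small fraction of arbitrary outliers, every sufficiently small arctangent residual-tube certificate bounds the parameter error. For fully observed, parameter-affine, $L$-Lipschitz systems under noise-free least squares, the worst-case memory threshold is determined exactly. Without discounting, windows shorter than $(\sqrt2\arctan\sqrt2+\log3)/L$ suffice. A discount rate of $2\sqrt2L$ suffices for every length. Neither constant can be improved over time-dependent vector fields.

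**Keywords.** ODE calibration, Shooting, Spurious stationary points, Residual tube, Hidden states, Arctangent loss.

**2010 Mathematics Subject Classification.** 65L09, 90C26, 49J52, 62F35, 93B30.

## 1. INTRODUCTION

A local optimizer applied to an ODE fit returns an approximately stationary parameter. Daci et al. [5] showed how to certify this property for arctangent losses and how to carry the certificate from a numerical solver to the continuous model. They emphasize that it gives neither global optimality nor parameter accuracy. Their STAT5 experiment exhibits the difficulty: several fits pass the stationarity test and produce very different forecasts.

The main result, Theorem 5.2, gives conditions under which the same certificate bounds the error:

$$
\|z-z_\star\|\le C\Big[\underbrace{\tau+\Delta_0}_{\text{tube and solver error}}+\sigma\underbrace{\Big(\widehat R+\Delta_1+\varepsilon+\sqrt{\log(2/\delta)/n}\Big)}_{\text{certificate, sensitivity error, outliers, sampling}}\Big]. \tag{1.1}
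$$

Here $z$ contains the parameters and unknown initial states, and $\sigma$ is the noise level. The bound holds with probability $1-\delta$ when $\Delta_0$ and the second group of terms are small. It applies at every feasible point whose trajectory stays in a prescribed compact set, so no initial guess near $z_\star$ is needed. The model must be analytic and identifiable and must satisfy the multiplier condition of Section 2. Sampling times are uniform, and the noise is symmetric and unimodal. The criterion must have short memory.

**Terminology.** The *memory* of a criterion is the smaller of its restart interval and its reciprocal discount rate. A stationary point of a noise-free criterion is *spurious* if it does not reproduce the true output. Restarted windows have independent initial values and no matching constraints.

Two deterministic results accompany Eq. (1.1). Theorem 4.2 excludes spurious stationary points at short memory, even when $d-1$ derivatives of the output are unobserved. Its threshold depends on the record length and the number of parameters only through bounds on the model. Theorem 6.1 finds the exact worst-case boundary, in window length and discount rate, for fully observed parameter-affine least squares.

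Shortening the simulated horizon is an established remedy for local minima. It goes back to multiple shooting [2] and has extensive numerical support [14, 17]. The analyses in [1, 14] describe how smoothness and roughness depend on the horizon, but do not exclude spurious stationary points. Global results are available for linear systems [8, 9]. Weak-form regression [3] and convex upper bounds [15] replace the trajectory-fitting criterion by another one. The results here concern the nonconvex trajectory error itself.

Several ideas are borrowed. Testing the gradient against the direction to the truth is the method of Hardt, Ma and Recht [9], the closest predecessor. Exponential weights that dominate lower-order terms are used in Carleman convexification [10]. Passing from a population inequality to all empirical stationary points follows [6, 13]. Section 6 uses the classical Legendre–Riccati completion of squares. The new ingredients are the comparison in Lemma 3.1, its use with nonsmooth scores and response tubes, and the solution of the extremal problem in Section 6.

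TABLE 1. Comparison with the closest results.

| Result | Setting and conclusion | Relation to this paper |
|---|---|---|
| Theorem 8.1 in [5] | General observation maps; transfer of a stationarity bound | Theorem 5.2 converts the bound into parameter error for the stated model class |
| Hardt–Ma–Recht [9] | Stable linear systems with restricted characteristic polynomials; weak quasi-convexity of a squared risk | Theorem 4.2 allows nonlinear, noncontractive dynamics and nonsmooth losses at short memory |
| Ribeiro et al. [14] | Nonlinear models; smoothness bounds in terms of window length | Theorems 4.2 and 6.1 identify the stationary points |

Sections 2–4 develop the deterministic theory. Section 5 treats samples, outliers and solver error. Section 6 proves the sharp threshold, and Section 7 records the limitations.

## 2. SHOOTING CRITERIA AND THE MULTIPLIER CONDITION

The model is written in terms of the measured output. Derivatives of that output play the role of hidden states. Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm, with the corresponding operator norms for matrices.

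Consider

$$
y^{(d)}=G(t,Y,\theta),\qquad Y=(y,y',\dots,y^{(d-1)})\in\mathbb R^{md},\qquad 0\le t\le T. \tag{2.1}
$$

The vector $Y$ is called the *jet* of $y$. Let $\Theta\subset\mathbb R^p$ and $\mathcal X\subset\mathbb R^{md}$ be compact and convex, and let $G$ be smooth near $[0,T]\times\mathcal X\times\Theta$. The true output $y_\star$ solves Eq. (2.1) with $\theta_\star\in\Theta$, and its jet $Y_\star$ stays in $\mathcal X$.

**Definition 2.1 (Windows, weights and memory).** Divide $[0,T]$ into $K$ windows of length $\ell=T/K$. Let $\mathcal B\subset\mathcal X$ be a closed box whose interior contains $Y_\star(k\ell)$ for $0\le k<K$. For

$$
z=(\theta,X^0,\dots,X^{K-1})\in Z=\Theta\times\mathcal B^K,
$$

let $y_z$ solve Eq. (2.1) on window $k$ with initial jet $X^k$. Write $z_\star$ for the true point and $J_z(t)=\partial_zy_z(t)$. The point $z$ is *admissible* if each of these solutions exists on its closed window with jet in $\mathcal X$. For $\lambda\ge0$, set

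$$
W(t)=e^{-\lambda(t-k\ell)}\ \text{ on window }k,\qquad \beta=\min\{\ell,1/\lambda\}. \tag{2.2}
$$

The number $\beta$ is the memory.

The case $K=1$ is weighted single shooting, and $\lambda=0$ is unweighted restarted shooting. The admissible set is compact. If $\mathcal B$ lies in the interior of $\mathcal X$, every $z\in Z$ is admissible once $\ell$ is small enough.

**Definition 2.2 (Multiplier condition).** There are smooth functions $\mu_i>0$ on $[0,T]\times\mathcal X\times\Theta$ such that

$$
\langle\nabla_\theta G_i(t,X,\theta),\theta-\theta_\star\rangle
=\mu_i(t,X,\theta)\,[G_i(t,X,\theta)-G_i(t,X,\theta_\star)],\qquad 1\le i\le m. \tag{2.3}
$$

Sections 3–5 assume this condition. Fix $M\ge1$ that bounds the following quantities:

- $|X|$ on $\mathcal X$, and every $1/\mu_i$;
- the reciprocal distance of each $Y_\star(k\ell)$, $0\le k<K$, from $\partial\mathcal B$;
- all partial derivatives of $G_i$ and $\mu_i$ in $(t,X)$ of orders $0,\dots,d$.

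**Proposition 2.3 (Families with a multiplier).** *Let $N_i$ and $D_i$ be smooth and affine in $\theta$. Equation (2.3) holds for every $\theta_\star\in\Theta$ if each $G_i$, up to an additive term independent of $\theta$, has one of the forms*

$$
N_i,\qquad N_i/D_i\ \ (D_i>0),\qquad \varphi(N_i)\ \ (\varphi\text{ smooth},\ \varphi'>0).
$$

*Proof.* A star denotes evaluation at $\theta_\star$. The first form has $\mu_i=1$. For the second, the left side of Eq. (2.3) is $(N_iD_i^\star-N_i^\star D_i)/D_i^2$, so $\mu_i=D_i^\star/D_i$. For the third, take

$$
\mu_i=\varphi'(N_i)\Big/\int_0^1\varphi'\big(N_i^\star+s(N_i-N_i^\star)\big)\,ds.\qquad\square
$$

**Example 2.4 (Models from [5]).** Logistic growth $y'=\theta_1y-\theta_2y^2$ is affine in its coefficients. So is the oscillator $y''=-\theta_1y'-\theta_2y$, whose velocity is unobserved. For the SIR equations $S'=-bSI$ and $I'=bSI-\gamma I$ with only $I>0$ measured, elimination of $S$ gives

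$$
I''=(I')^2/I-bII'-b\gamma I^2 .
$$

This equation is affine in $(b,b\gamma)$.

**Remark 2.5 (Rational parameter dependence).** Suppose $G_i=N_i/D_i$, with $N_i$ and $D_i>0$ polynomial in $\theta$. Treat the monomials as independent coordinates and replace $\Theta$ by the convex hull of its image. The denominators remain positive, so Proposition 2.3 applies to the enlarged model. Differential elimination [12] produces equations of this kind, although their denominators need not keep one sign.

## 3. A DESCENT DIRECTION WITH HIDDEN STATES

The variation of the output along $\theta-\theta_\star$ and the output error solve linear equations with proportional forcing. The two equations have the same leading derivative. Integration by parts therefore expresses the variation through the error alone, although derivatives of the error are not measured. The remaining boundary terms are handled by choosing the variation of the initial jet.

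Put $e=y_z-y_\star$ and $\mu(t)=\operatorname{diag}\mu_i(t,Y_z(t),\theta)$. On each window, in local time $t\in[0,\ell]$, define

$$
(\mathcal Kb)(t)=\int_0^{\max\{t,\beta\}}\exp\Big(\frac{t-s}{4\beta}\Big)\,b(s)\,ds .
$$

**Lemma 3.1 (Sensitivity–error comparison).** *There are $\beta_1,C>0$, depending only on $d,m,M$, with the following property. If $\beta\le\beta_1$, every admissible $z$ has a direction $\zeta=(\theta-\theta_\star,V^0,\dots,V^{K-1})$ such that $z-s\zeta\in Z$ for small $s>0$, and $v=J_z\zeta$ satisfies*

$$
\|\zeta\|\le C\|z-z_\star\|,\qquad |v-\mu e|\le C\,\mathcal K|e|. \tag{3.1}
$$

*Proof.* Take $\beta_1\le1$ and work on one window, writing $Y=Y_z$. Let $X_j$ be the $j$th block of a jet, and set

$$
A_j=\partial_{X_j}G(t,Y,\theta),\qquad
B_j=\int_0^1\partial_{X_j}G\big(t,Y_\star+s(Y-Y_\star),\theta_\star\big)\,ds .
$$

Define $\mathcal L_Av=v^{(d)}-\sum_{j<d}A_jv^{(j)}$, and define $\mathcal L_B$ likewise. With $u=G(t,Y,\theta)-G(t,Y,\theta_\star)$, subtraction of the two ODEs gives $\mathcal L_Be=u$. The sensitivity equation and Eq. (2.3) give $\mathcal L_Av=\mu u$, with initial jet $V^k$. The terms of order $d$ cancel in

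$$
\mathcal L_A(v-\mu e)=\mu\mathcal L_Be-\mathcal L_A(\mu e)=\sum_{j<d}C_je^{(j)}, \tag{3.2}
$$

where

$$
C_j=-\mu B_j-\binom dj\mu^{(d-j)}+\sum_{i=j}^{d-1}\binom ijA_i\mu^{(i-j)} .
$$

The derivatives of $C_j$ through order $j$ are bounded in terms of $d,m,M$.

*Green's function.* Suppose $\mathcal L_AH=0$ and $H^{(i)}(s)=0$ for $i<j$, where $j\le d-1$. Gronwall's inequality and Taylor's formula give

$$
|H(t)|\le C(t-s)^j\exp(C(t-s))\,|\operatorname{jet}H(s)|\qquad(t\ge s). \tag{3.3}
$$

Let $\Gamma(\cdot,s)$ be the homogeneous matrix solution with jet $Q_0=(0,\dots,0,I)^\top$ at $s$, and let $\mathcal A$ be the companion matrix of $\mathcal L_A$. Then $\partial_s^r\Gamma(\cdot,s)$ is a homogeneous solution with jet $Q_r(s)$ at $s$, where $Q_{r+1}=Q_r'-\mathcal AQ_r$. By the companion structure, the blocks of $Q_r$ with index below $d-1-r$ vanish. Hence

$$
|\partial_s^r\Gamma(t,s)|\le C(t-s)^{d-1-r}\exp(C(t-s)),\qquad 0\le r\le d-1. \tag{3.4}
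$$

The solution of Eq. (3.2) with zero initial jet is $\sum_j\int_0^t\Gamma(t,s)C_j(s)e^{(j)}(s)\,ds$. Integrate the $j$th term by parts $j$ times. The boundary terms at $s=t$ vanish by Eq. (3.4). The result is $\mathcal Ve+H_1$, where

$$
\begin{aligned}
(\mathcal Ve)(t)&=\sum_{j<d}(-1)^j\int_0^t\partial_s^j(\Gamma C_j)(t,s)\,e(s)\,ds,\\
H_1(t)&=-\sum_{j<d}\sum_{r<j}(-1)^r\partial_s^r(\Gamma C_j)(t,0)\,e^{(j-1-r)}(0).
\end{aligned}
$$

For small $\beta_1$, Eq. (3.4) gives $|\mathcal Ve|\le C\mathcal K|e|$. The function $H_1$ solves the homogeneous equation, and its initial jet is at most $C|\operatorname{jet}e(0)|$.

*Interior initial jet.* Suppose $X^k$ is interior to $\mathcal B$. The function $\mu e+\mathcal Ve$ solves $\mathcal L_Av=\mu u$. Let $V^k$ be its initial jet, which is at most $C|\operatorname{jet}e(0)|$. Every direction is feasible at an interior point, and $v-\mu e=\mathcal Ve$.

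*Boundary initial jet.* Suppose $X^k\in\partial\mathcal B$, and take $V^k=(\mu(0)e^{(j)}(0))_{j<d}$. The direction $-V^k$ moves each coordinate toward its true value, so it is feasible for the box. Now $v-\mu e=\mathcal Ve+H_1+H_2$, where $H_2$ is homogeneous and $|H_2^{(j)}(0)|\le C\sum_{i<j}|e^{(i)}(0)|$.

In $H_1$, the index $i=j-1-r$ satisfies $d-1-r\ge i+1$. Equations (3.3) and (3.4) therefore give

$$
|H_1(t)+H_2(t)|\le C\exp(Ct)\sum_{i<d}t^{i+1}|e^{(i)}(0)|
\le C\exp\Big(\frac t{4\beta}\Big)\beta S,\qquad S=\sum_{i<d}\beta^i|e^{(i)}(0)|,
$$

when $\beta_1$ is small. The boundary is separated from the true jet, so $S\ge\beta^{d-1}/C$. Also $|e^{(d)}|\le2M$. Taylor's formula and equivalence of norms on polynomials of degree below $d$ yield

$$
\frac1\beta\int_0^\beta|e|\ge\frac SC-C\beta^d\ge\frac S{2C},
$$

after a further reduction of $\beta_1$. Thus $|H_1+H_2|\le C\mathcal K|e|$.

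In both cases $\|V^k\|\le C\|X^k-Y_\star(k\ell)\|$. Convexity of $\Theta$ makes the parameter direction feasible. $\square$

The next estimate shows that $\mathcal K$ is small in the scale determined by the loss.

**Lemma 3.2 (Weighted coupling).** *Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. For $x,x'\ge0$ and $0<\eta\le1$,*

$$
g(x)x'\le\eta\,g(x)x+\eta^{-1}g(x')x'. \tag{3.5}
$$

*For bounded measurable $b_1,b_2\ge0$ and an absolute constant $C$,*

$$
\int_0^TWg(b_1)\,\mathcal Kb_2\le C\beta\int_0^TW\,[g(b_1)b_1+g(b_2)b_2]. \tag{3.6}
$$

*Proof.* If $x'\le\eta x$, the first term on the right of Eq. (3.5) suffices. Otherwise $g(x)\le g(x'/\eta)\le g(x')/\eta$.

On a window, $W$ and $\omega(t)=\exp(-t/\beta)$ agree within a factor $3$. Apply Eq. (3.5) to $g(b_1(t))b_2(s)$ with $\eta=\exp(-(t-s)_+/(2\beta))$. For $s\le t$, the two resulting coefficients are

$$
\omega(t)\exp\Big(-\frac{t-s}{4\beta}\Big)\quad\text{and}\quad\omega(s)\exp\Big(-\frac{t-s}{4\beta}\Big).
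$$

Integration over $s$ and $t$, respectively, gives at most $4\beta\omega(t)$ and $4\beta\omega(s)$. The region $t<s\le\beta$ adds at most $\beta\omega(t)$ and $3\beta\omega(s)$. Summation over the windows proves Eq. (3.6). $\square$

## 4. ABSENCE OF SPURIOUS STATIONARY POINTS

A score that has the sign of the error correlates positively with $\mu e$. At short memory the remainder in Eq. (3.1) cannot cancel this correlation. Convexity of the loss is unnecessary.

Let $g$ be as in Lemma 3.2 and positive on $(0,\infty)$, and let $0<a\le1$. Call $\alpha\in\mathbb R$ an *$(a,g)$-score at $s$* if

$$
\alpha s\ge a\,g(|s|)|s|,\qquad|\alpha|\le g(|s|). \tag{4.1}
$$

Write $\mathcal N_g(z)=\int_0^TWg(|e|)|e|\,dt$.

**Lemma 4.1 (Score correlation).** *There is $\beta_0=\beta_0(d,m,M,a)\in(0,\beta_1]$ with the following property. Let $\beta\le\beta_0$, let $z$ be admissible, and take $v$ from Lemma 3.1. If each $\alpha_i(t)$ is a measurable $(a,g)$-score at $e_i(t)$, then*

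$$
\int_0^TW\langle\alpha,v\rangle\,dt\ge\frac a{2M}\,\mathcal N_g(z). \tag{4.2}
$$

*Proof.* Equations (3.1) and (4.1) give

$$
\langle\alpha,v\rangle\ge(a/M)\,g(|e|)|e|-Cg(|e|)\,\mathcal K|e|.
$$

By Eq. (3.6), the weighted integral is at least $(a/M-C\beta)\mathcal N_g(z)$. $\square$

**Theorem 4.2 (Stationary points are exact fits).** *Assume Definitions 2.1 and 2.2. Let $\rho$ be locally Lipschitz with $\rho(0)=0$, and suppose every Clarke subgradient of $\rho$ at every $|s|\le2M$ is an $(a,g)$-score at $s$. Define*

$$
F(z)=\int_0^TW(t)\sum_{i=1}^m\rho\big(y_{z,i}(t)-y_{\star,i}(t)\big)\,dt .
$$

*If $\beta\le\beta_0(d,m,M,a)$, every admissible $z$ satisfies*

$$
F(z)\le C\,\|z-z_\star\|\operatorname{dist}\big(0,\partial_CF(z)+N_Z(z)\big), \tag{4.3}
$$

*where $N_Z$ is the normal cone and $C=C(d,m,M,a)$. In particular, every admissible constrained Clarke stationary point has $y_z=y_\star$ on $[0,T]$.*

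*Proof.* Take $\zeta$ and $v$ from Lemma 3.1. Let $\alpha_i(t)$ be an endpoint of $\partial_C\rho(e_i(t))$ that minimizes $\alpha_iv_i(t)$. Fatou's lemma bounds the Clarke directional derivative [4] by

$$
F^\circ(z;-\zeta)\le-\int_0^TW\langle\alpha,v\rangle\le-\frac a{2M}\mathcal N_g(z).
$$

Feasibility of $-\zeta$ gives $\langle\nu,\zeta\rangle\ge0$ for $\nu\in N_Z(z)$. Consequently, every element of $\partial_CF(z)+N_Z(z)$ has inner product at least $a\mathcal N_g(z)/(2M)$ with $\zeta$.

Equation (4.1) implies $0<\rho(s)\le g(|s|)|s|$ for $0<|s|\le2M$. Thus $F\le m\mathcal N_g$, and $F(z)=0$ only when $e\equiv0$. The bound on $\|\zeta\|$ completes the proof. $\square$

Least squares, Huber loss and absolute deviation satisfy the hypothesis with $a=1$. The arctangent family of [5] is

$$
\rho_{q,c}(s)=\frac\pi{2q}\Big[1-\Big(1-\frac2\pi\arctan\frac{|s|}c\Big)^q\Big],\qquad c>0,\quad q\in\{1\}\cup[2,\infty). \tag{4.4}
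$$

Its derivative $w$ on $[0,\infty)$ is positive, decreasing and Lipschitz, with $w(0)=1/c$. It satisfies the hypothesis with $g\equiv1/c$ and $a=c\,w(2M)$.

Theorem 4.2 assumes neither stability nor identifiability. Some condition on the parametrization is necessary. For $y'=\varphi(\theta)$, a critical point of $\varphi$ with $\varphi(\theta)\ne\varphi(\theta_\star)$, together with its best initial values, is a spurious least-squares stationary point at every memory.

## 5. FROM RESIDUAL-TUBE CERTIFICATES TO PARAMETER ACCURACY

An actual fit uses finitely many noisy observations and a numerical solver. Its certificate also permits a full interval of slopes for residuals near zero. The correlation inequality survives these changes, with a memory threshold independent of the noise level $\sigma\in[0,1]$.

### 5.1. Sampling assumptions and the certificate

The following assumptions are added to Definitions 2.1 and 2.2.

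**(A1)** The function $G$ is real analytic near $[0,T]\times\mathcal X\times\Theta$.

**(A2)** If $G(t,Y_\star(t),\theta)=G(t,Y_\star(t),\theta_\star)$ for all $t$ and $\theta\in\Theta$, then $\theta=\theta_\star$. The columns of $\partial_\theta G(t,Y_\star(t),\theta_\star)$ are linearly independent functions of $t$.

**(A3)** The times $t_1,\dots,t_n$ are independent and uniform on $[0,T]$. The clean responses are $y_\star(t_j)+\sigma\xi_j$, with $0\le\sigma\le1$. The vectors $\xi_j$ are i.i.d. and independent of the times. Each coordinate has a bounded even density $f$ that is nonincreasing on $[0,\infty)$. The observed responses $\widehat y_j$ arise by replacing at most $\varepsilon n$ clean responses arbitrarily, with knowledge of the whole sample.

For an affine model, the second part of (A2) implies the first. No noise moments are required.

Use the loss in Eq. (4.4) and the criterion

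$$
F_n(z)=\frac1n\sum_{j,i}W(t_j)\,\rho_{q,c}\big(y_{z,i}(t_j)-\widehat y_{j,i}\big).
$$

Put $\psi(s)=\operatorname{sgn}(s)w(|s|)$. Let $\Xi_\tau(s)=[-1/c,1/c]$ for $|s|\le\tau$, and let $\Xi_\tau(s)=\{\psi(s)\}$ otherwise. The residual-tube measure of [5] is

$$
R_\tau(z)=\inf\Big|\frac1n\sum_jW(t_j)J_z(t_j)^\top\alpha_j+\nu\Big|, \tag{5.1}
$$

where the infimum runs over $\alpha_{j,i}\in\Xi_\tau(y_{z,i}(t_j)-\widehat y_{j,i})$ and $\nu\in N_Z(z)$.

Suppose a numerical observation map is differentiable at $z$. Let $\Delta_0$ bound its errors in the observed values, and let $\Delta_1$ bound the Euclidean errors in its Jacobian rows. Let $\widehat R$ be an upper bound for Eq. (5.1) formed from that map. Theorem 8.1 of [5] gives

$$
R_{\tau+\Delta_0}(z)\le\widehat R+m\big(\Delta_1/c+QL_w\Delta_0\big), \tag{5.2}
$$

where $Q$ bounds the rows of $J_z$ and $L_w$ is a Lipschitz constant of $w$.

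### 5.2. A global error bound

Set $g(s)=s/(s+\sigma)$, with $g\equiv1$ when $\sigma=0$. For a scalar $\xi$ with density $f$, define

$$
\Psi(s)=\mathbb E\,\psi(s-\sigma\xi),\qquad\Pi(s)=\mathbb P(|s-\sigma\xi|\le\tau).
$$

**Lemma 5.1 (Population score and tube probability).** *There are $c_1,C_1>0$, depending only on $M,q,c,f$, such that for $|s|\le2M$, $\tau\ge0$ and $0\le\sigma\le1$,*

$$
s\Psi(s)\ge c_1g(|s|)|s|,\quad|\Psi(s)|\le C_1g(|s|),\quad
\Pi(s)\le C_1g(\tau),\quad|s|\Pi(s)\le C_1\tau g(|s|). \tag{5.3}
$$

*Proof.* The case $\sigma=0$ is immediate. Otherwise let $f_\sigma$ be the density of $\sigma\xi$. Unimodality gives $f_\sigma(x)\le1/(2|x|)$. The function $\bar g(s)=\min\{1,s/\sigma\}$ satisfies $g\le\bar g\le2g$. By symmetry, it suffices to consider $s\ge0$. Then

$$
\Psi(s)=\int_0^\infty w(x)\,[f_\sigma(x-s)-f_\sigma(x+s)]\,dx,
$$

and the bracket is nonnegative. Hence $0\le\Psi(s)\le c^{-1}\mathbb P(|\sigma\xi|\le s)\le C\bar g(s)$.

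Put $p_1=\mathbb P(|\xi|\le1)>0$ and $b=8M/p_1$. Restriction of the integral to $[0,b]$ gives

$$
\Psi(s)\ge w(b)\big[\mathbb P(|\sigma\xi|\le s)-\mathbb P(|\sigma\xi-b|\le s)\big]
\ge w(b)\big[p_1\bar g(s)-2s/b\big].
$$

Here the first probability is bounded by concavity of $x\mapsto\mathbb P(|\xi|\le x)$, and the second by $2sf_\sigma(b/2)$. Since $s\le2M\bar g(s)$, the right side is at least $w(b)p_1\bar g(s)/2$.

Boundedness of $f$ gives the third inequality, and it gives the fourth when $s<\sigma$. For $s\ge\sigma$, it is enough to show $s\Pi(s)\le2\tau$. This is clear if $s\le2\tau$. Otherwise $\Pi(s)\le2\tau f_\sigma(s/2)\le2\tau/s$. $\square$

**Theorem 5.2 (Certificates bound the parameter error).** *Assume Definitions 2.1 and 2.2 and (A1)–(A3). There is $\beta_2>0$, depending only on $d,m,M,q,c,f$, such that the following holds when $\beta\le\beta_2$.*

*There are $C,s_0>0$, independent of $n,\delta,\sigma,\varepsilon,\tau$ and the solver, such that for $0<\delta<1$, with probability at least $1-\delta$,*

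$$
\|z-z_\star\|\le C(\tau+\Delta_0+\sigma\mathcal E),\qquad
\mathcal E=\widehat R+\Delta_1+\varepsilon+\sqrt{\frac{\log(2/\delta)}n}. \tag{5.4}
$$

*The bound holds simultaneously for all admissible $z$, all $\tau\ge0$, all replacements and all numerical certificates with $\mathcal E+\Delta_0\le s_0$.*

*Proof.* Write $r=\|z-z_\star\|$ and assume $r>0$. Take $\zeta$ and $v$ from Lemma 3.1. First consider the exact observation map.

*Step 1: identifiability.* There is $\gamma>0$ such that

$$
\int_0^TW|e|\ge\gamma r\qquad\text{for every admissible }z. \tag{5.5}
$$

Otherwise, take a convergent sequence of admissible points along which the ratio tends to zero. Its limit has $e\equiv0$ and equals $z_\star$ by (A2). A subsequence of the normalized differences converges to a unit vector $\bar\zeta$ with $J_{z_\star}\bar\zeta\equiv0$. The initial-jet components of $\bar\zeta$ must vanish. The sensitivity equation and (A2) then force its parameter component to vanish, a contradiction.

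The function $s\mapsto sg(s)$ is convex and increasing. Scaling its argument by a fixed factor changes its value by a factor bounded above and below, uniformly in $\sigma$. Jensen's inequality and Eq. (5.5) give

$$
\mathcal N_g(z)\ge rg(r)/C. \tag{5.6}
$$

*Step 2: the certificate.* Define

$$
\mathcal S(t,\xi)=W(t)\sum_i\Big[\psi(e_i-\sigma\xi_i)v_i-\frac2c\,\mathbf 1\{|e_i-\sigma\xi_i|\le\tau\}\,|v_i|\Big].
$$

For a clean observation, every permitted score satisfies $W(t_j)\langle\alpha_j,v(t_j)\rangle\ge\mathcal S(t_j,\xi_j)$. For a replaced observation, this inequality fails by at most $Cr$, because scores are bounded and $|v|\le Cr$. Pair the vector in Eq. (5.1) with $\zeta$ and use $\langle\nu,\zeta\rangle\ge0$. This gives

$$
\frac1n\sum_j\mathcal S(t_j,\xi_j)\le Cr\,(R_\tau(z)+\varepsilon). \tag{5.7}
$$

*Step 3: uniform sampling error.* Regard $z,\tau,\sigma$ and a unit direction $\zeta$ as free parameters of $\mathcal S$. By (A1), finitely many compact boxes cover the admissible set such that, on each window, $y_z(t)$ and $J_z(t)$ are restricted analytic functions over each box. The resulting family is uniformly bounded and definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7].

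A definable family of sets in an o-minimal structure has finite VC dimension [11], so this is a VC-subgraph class. For a bounded class of this kind, the expected uniform deviation is at most $C/\sqrt n$ [16, Theorems 2.6.7 and 2.14.1]. The bounded-differences inequality and positive homogeneity in $\zeta$ now give, with probability at least $1-\delta$,

$$
\mathbb E\mathcal S\le\frac1n\sum_j\mathcal S(t_j,\xi_j)+Cr\sqrt{\frac{\log(2/\delta)}n} \tag{5.8}
$$

for all admissible $z$ and all $\tau$. This event involves only the clean sample.

*Step 4: the population inequality.* Apply Lemma 4.1 to the scores $\Psi(e_i)/C_1$. For small $\beta_2$,

$$
\int_0^TW\sum_i\Psi(e_i)v_i\ge c_2\,\mathcal N_g(z).
$$

Equations (3.1) and (5.3) bound the tube term by

$$
\frac2c\sum_i\Pi(e_i)|v_i|\le C_2\big[\tau g(|e|)+g(\tau)\,\mathcal K|e|\big].
$$

Apply Eq. (3.5) to the first summand and Eq. (3.6), with $b_1\equiv\tau$, to the second. The weighted integral is at most

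$$
C_3(\eta+\beta)\,\mathcal N_g(z)+C_3T(\eta^{-1}+\beta)\,\tau g(\tau).
$$

The constants $c_2,C_2,C_3$ depend only on $d,m,M,q,c,f$. Choose $\eta$ and $\beta_2$ so that $C_3(\eta+\beta_2)\le c_2/2$. Then

$$
T\,\mathbb E\mathcal S\ge\tfrac12c_2\,\mathcal N_g(z)-C\tau g(\tau). \tag{5.9}
$$

*Step 5: conclusion.* Put $\mathcal E_0=R_\tau(z)+\varepsilon+\sqrt{\log(2/\delta)/n}$. Equations (5.6)–(5.9) give

$$
rg(r)\le C\tau g(\tau)+Cr\mathcal E_0.
$$

If $r>\tau$, divide by $g(r)\ge g(\tau)$ to obtain $r\le C\tau+C(r+\sigma)\mathcal E_0$. When $\mathcal E_0$ is small, this yields $r\le C(\tau+\sigma\mathcal E_0)$. The same bound is trivial for $r\le\tau$.

For a numerical certificate, apply this result with tube $\tau+\Delta_0$ and use Eq. (5.2) and $\sigma\le1$. $\square$

When $\sigma=0$, every admissible exact stationary point equals $z_\star$ on the event of the theorem, provided $n$ is large and the outlier fraction is below a fixed positive constant. The term $\tau$ cannot be removed. For clean noise-free data, all points within a fixed multiple of $\tau$ from $z_\star$ have $R_\tau=0$.

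### 5.3. Accuracy from an arbitrary start

The proximal method of [5] minimizes a linearized weighted-absolute-deviation model and accepts the step by backtracking. Consider exact subproblem solves and a doubling search from a fixed positive proximal coefficient. Theorem 5.3 of [5] shows that, among $N$ steps, the iterate following the shortest step has

$$
\widehat R\le C/\sqrt N\qquad\text{with}\qquad\tau\le C/N. \tag{5.10}
$$

The constant depends on the loss, the total observation weight, the backtracking constants, and bounds on the Jacobians and their Lipschitz constants. Here the total weight is at most $m$.

**Corollary 5.3 (Global accuracy of proximal majorization).** *Assume the hypotheses of Theorem 5.2, and suppose every $z\in Z$ is admissible. Let the numerical map have bounded Lipschitz Jacobians near $Z$, with bounds independent of $n$ and the mesh, and errors at most $\Delta_0,\Delta_1$ on $Z$. Suppose $N^{-1}$, $\Delta_0$, $\Delta_1$, $\varepsilon$ and $\log(2/\delta)/n$ are below a fixed positive constant. With probability at least $1-\delta$, for every start in $Z$, the selected iterate satisfies*

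$$
\|\widehat z-z_\star\|\le C\Big[\frac1N+\Delta_0+\sigma\Big(\frac1{\sqrt N}+\Delta_1+\varepsilon+\sqrt{\frac{\log(2/\delta)}n}\Big)\Big].
$$

*Proof.* Substitute Eq. (5.10) into Eq. (5.4). $\square$

Thus $N=n$ steps and solver errors $O(n^{-1/2})$ give error $O(n^{-1/2}+\sigma\varepsilon)$ at any fixed confidence level.

## 6. THE SHARP MEMORY THRESHOLD FOR LEAST SQUARES

The preceding thresholds are sufficient but not explicit. With full observation, affine parameters and squared loss, stationarity reduces to a quadratic inequality for the adjoint state. Its worst case can be solved exactly.

Let $d=1$ and $\Theta$ be convex. Suppose $G$ is smooth, affine in $\theta$, and satisfies $\|\partial_yG\|\le L$ on $[0,T]\times\mathbb R^m\times\Theta$, with $L>0$. The initial values are now unconstrained. Put

$$
F_2(z)=\frac12\int_0^TW\|y_z-y_\star\|^2\,dt .
$$

Define

$$
\Phi(P)=\begin{cases}1+2P^2,&|P|\le1,\\ P^2+2|P|,&|P|\ge1,\end{cases}
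\qquad
\ell_\star(x)=\begin{cases}\displaystyle\int_{-\infty}^\infty\frac{dP}{\Phi(P)+xP},&0\le x<2\sqrt2,\\[2mm] \infty,&x\ge2\sqrt2.\end{cases}
$$

The minimum of $\Phi(P)/|P|$ is $2\sqrt2$, so the integrand is positive in the first case. Direct integration gives

$$
\ell_\star(0)=\sqrt2\arctan\sqrt2+\log3=2.4496\ldots \tag{6.1}
$$

**Theorem 6.1 (Sharp window–discount boundary).** *In this class of models, the following statements hold.*

*(a) If $L\ell<\ell_\star(\lambda/L)$, every constrained stationary point of $F_2$ has $F_2=0$, for all $m$, $p$ and $K$.*

*(b) If $L\ell>\ell_\star(\lambda/L)$, there is an analytic time-dependent model with $m=2$ and $p=K=1$, satisfying (A2), for which $F_2$ has an interior nondegenerate local minimum of positive value.*

*Proof of (a).* Rescale time so that $L=1$. On one window, the notation of Lemma 3.1 gives $e'=Be+u$, with $\|A\|,\|B\|\le1$. Define the adjoint by

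$$
\chi'=\lambda\chi-A^\top\chi-e,\qquad\chi(\ell)=0.
$$

Whenever $v'=Av+h$, integration of $(W\langle\chi,v\rangle)'$ gives

$$
\int_0^\ell W\langle e,v\rangle=\langle\chi(0),v(0)\rangle+\int_0^\ell W\langle\chi,h\rangle. \tag{6.2}
$$

Stationarity in the initial value means $\chi(0)=0$. Since $G$ is affine in $\theta$, the window contributes the following amount to $\langle\nabla_\theta F_2,\theta-\theta_\star\rangle$:

$$
\mathcal I=\int_0^\ell W\langle\chi,e'-Be\rangle
=\int_0^\ell W\big\langle\chi'-\lambda\chi+B^\top\chi,\ \chi'-\lambda\chi+A^\top\chi\big\rangle. \tag{6.3}
$$

Set $\alpha_\pm=(A\pm B)^\top\chi/2$ and $U=\chi'-\lambda\chi+\alpha_+$. The last inner product is $\|U\|^2-\|\alpha_-\|^2$, and $\|\alpha_+\|^2+\|\alpha_-\|^2\le\|\chi\|^2$.

Because $\ell<\ell_\star(\lambda)$, the equation

$$
P'=-\Phi(P)-\lambda P \tag{6.4}
$$

has a bounded solution on $[0,\ell]$. For $\lambda\ge2\sqrt2$, a constant solution can be used. Completion of the square gives

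$$
\|U\|^2-\|\alpha_-\|^2-\frac{(WP\|\chi\|^2)'}W
=\|U-P\chi\|^2+\Big[(\Phi(P)-P^2)\|\chi\|^2+2P\langle\chi,\alpha_+\rangle-\|\alpha_-\|^2\Big].
$$

Write $\|\alpha_+\|=x\|\chi\|$ with $0\le x\le1$. The bracket is at least $(\Phi(P)-P^2-2|P|x-1+x^2)\|\chi\|^2$. This is nonnegative because

$$
\Phi(P)=P^2+1+\max_{0\le x\le1}(2|P|x-x^2).
$$

Both endpoint values of $\chi$ vanish, so $\mathcal I\ge\int_0^\ell W\|U-P\chi\|^2$.

Constrained stationarity in $\theta$ makes the sum of the window contributions nonpositive. Hence $U=P\chi$ on every window. This is a homogeneous linear ODE with $\chi(0)=0$. It follows that $\chi\equiv0$, and therefore $e\equiv0$. $\square$

*Proof of (b).* By continuity, some $L_0<L$ still satisfies $L_0\ell>\ell_\star(\lambda/L_0)$. Rescale time so that $L_0=1$. Then $L>1$ and $\ell>\bar\ell:=\ell_\star(\lambda)$.

*An extremal adjoint.* Let $P$ solve Eq. (6.4) on $(0,\bar\ell)$, decreasing from $+\infty$ to $-\infty$. Put $a=\max\{-1,\min\{P,1\}\}$ and $b=\sqrt{1-a^2}$. Choose $\varphi>0$ with $\varphi'=(P+\lambda+a)\varphi$.

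At the two endpoints, $P=1/t+O(1)$ and $P=-1/(\bar\ell-t)+O(1)$. Thus $\varphi$ vanishes linearly there and has a bounded derivative. Extend $\varphi$ by zero, and extend $a,b$ constantly, to $[0,\ell]$. On $(0,\bar\ell)$ one has $(WP\varphi^2)'=W(P^2-b^2)\varphi^2$. Integration gives

$$
\int_0^\ell W\big[(\varphi'-\lambda\varphi-a\varphi)^2-b^2\varphi^2\big]=0. \tag{6.5}
$$

Multiply $b$ by a number in $(1,L)$. The integral becomes negative, and $a^2+b^2<L^2$. Approximate $a,b$ uniformly and $\varphi$ in $H_0^1(0,\ell)$ by polynomials, preserving both strict inequalities. With $b$ replaced by zero, the integral is positive, since $\varphi\not\equiv0$ and $\varphi(0)=0$. Multiplying $b$ by a suitable number in $(0,1)$ therefore restores Eq. (6.5). The functions are now polynomials, with $\varphi(0)=\varphi(\ell)=0$ and $b\varphi\not\equiv0$.

*The model.* Define

$$
\chi=\binom\varphi0,\qquad
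A=\begin{pmatrix}-a&b\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}-a&-b\\0&0\end{pmatrix},\qquad
e=\lambda\chi-\chi'-A^\top\chi .
$$

Then $\|A\|=\|B\|<L$, and the second component of $e$ is $-b\varphi$. For $\Lambda,\kappa>0$, set $G=(1-\theta)G^0+\theta G^1$, where

$$
G^0(t,y)=By,\qquad
G^1(t,y)=e'+A(y-e)+\Lambda\kappa^2\Big[1-\exp\Big(-\frac{\|y-e\|^2}{2\kappa^2}\Big)\Big]\chi .
$$

Take $\Theta=[-\kappa,1+\kappa]$, $\theta_\star=0$ and $y_\star\equiv0$. At $\theta=1$ with initial value $e(0)$, the trajectory is $e\not\equiv0$ and the adjoint is $\chi$. Equations (6.2), (6.3) and (6.5) show that the gradient of $F_2$ vanishes there.

*The Hessian.* For a direction $(\eta,V)\in\mathbb R\times\mathbb R^2$, the first variation solves $v'=Av+\eta(e'-Be)$ with $v(0)=V$. The second variation has forcing $2\eta(A-B)v+\Lambda\|v\|^2\chi$ and zero initial value. By Eq. (6.2), the second derivative of $F_2$ is

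$$
\int_0^\ell W\big[\|v\|^2+2\eta\langle\chi,(A-B)v\rangle+\Lambda\varphi^2\|v\|^2\big].
$$

The second component of $e'-Be$ is $-(b\varphi)'\not\equiv0$. Hence $v\equiv0$ only if $(\eta,V)=0$. Since $\varphi$ has finitely many zeros, the form multiplying $\Lambda$ is positive definite. The variation $v$ does not depend on $\Lambda$ or $\kappa$, so a large $\Lambda$ makes the Hessian positive definite.

Finally, choose $\kappa$ small. The exponential term has state derivative $O(\Lambda\kappa)$, so $G$ is $L$-Lipschitz for all $\theta\in\Theta$. Also,

$$
\int_0^\ell W\langle\chi,G^1(t,0)\rangle=\int_0^\ell W\|e\|^2+O(\Lambda\kappa^2)>0 .
$$

Because $G(t,0,\theta)=\theta G^1(t,0)$, this proves (A2). $\square$

## 7. DISCUSSION

The three theorems have different hypotheses, summarized in Table 2. Each assumes that the model contains the true system.

TABLE 2. Scope of the results.

| Result | Model | Data and loss | Conclusion |
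|---|---|---|---|
| Theorem 4.2 | Eq. (2.1), multiplier condition, admissible points, short memory | Noise-free continuous record; scores satisfying Eq. (4.1) | No spurious stationary points |
| Theorem 5.2 | In addition, analytic and identifiable | Sampling model (A3); arctangent family | Small certificates bound the error |
| Theorem 6.1 | Fully observed, parameter-affine, Lipschitz | Noise-free continuous record; least squares | Exact worst-case boundary, apart from the equality case |

Short memory has a statistical cost. Discounting suppresses late observations, and restarts add unknown initial values. These effects enter the constant $\gamma$ in Eq. (5.5), and therefore $C$ and $s_0$. Those constants depend on the true system and are not computed here. Equation (5.4) is consequently an error estimate, and further bounds are needed to turn it into a numerical confidence region. The tolerated outlier fraction may be small.

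Exact matching constraints between windows would restore the local minimizers of the single-shooting problem with the same weights. The theorems use independent windows, and in Theorem 4.2 matching follows from stationarity. The results also require the form (2.1) with a multiplier. This has not been established for the eight-state STAT5 model of [5].

## 8. CONCLUSION

For models satisfying the multiplier condition, a sufficiently short memory makes first-order stationarity globally informative among admissible trajectories. In the noise-free case it forces an exact fit, even with unobserved derivatives and a bounded nonsmooth loss. Under the sampling and identifiability assumptions of Section 5, a small residual-tube certificate controls parameter error. When every feasible point is admissible, proximal majorization attains that accuracy from every start. For fully observed parameter-affine least squares, $\ell_\star$ gives the exact worst-case limit on the memory.

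## REFERENCES

[1] P. V. Aceituno, J. W. Miller, N. Marti, Y. Farag, and V. Boussange, *Temporal horizons in forecasting: a performance-learnability trade-off*, Trans. Mach. Learn. Res. (2025), arXiv:2506.03889.

[2] H. G. Bock, *Numerical treatment of inverse problems in chemical reaction kinetics*, in: Modelling of Chemical Reaction Systems, Springer, Berlin, 1981, 102–125.

[3] D. M. Bortz, D. A. Messenger, and V. Dukic, *Direct estimation of parameters in ODE models using WENDy: Weak-form estimation of nonlinear dynamics*, Bull. Math. Biol., 85 (2023), 110.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[5] A. Daci, T. Vokhmintceva, K. Dhoska, M. Dudek, A. Vokhmintcev, M. Abotaleb, and N. Nagiyeva, *Certified proximal majorization for robust parameter estimation in differential equations*, accepted manuscript, 2026.

[6] D. Davis and D. Drusvyatskiy, *Graphical convergence of subgradients in nonconvex optimization and learning*, Math. Oper. Res., 47 (2022), arXiv:1810.07590.

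[7] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math., 85 (1994), 19–56.

[8] D. Eckhard, A. S. Bazanella, C. R. Rojas, and H. Hjalmarsson, *Cost function shaping of the output error criterion*, Automatica, 76 (2017), 53–60.

[9] M. Hardt, T. Ma, and B. Recht, *Gradient descent learns linear dynamical systems*, J. Mach. Learn. Res., 19(29) (2018), 1–44.

[10] M. V. Klibanov, *Global convexity in a three-dimensional inverse acoustic problem*, SIAM J. Math. Anal., 28 (1997), 1371–1388.

[11] M. C. Laskowski, *Vapnik–Chervonenkis classes of definable sets*, J. London Math. Soc., 45 (1992), 377–384.

[12] L. Ljung and T. Glad, *On global identifiability for arbitrary model parametrizations*, Automatica, 30 (1994), 265–276.

[13] S. Mei, Y. Bai, and A. Montanari, *The landscape of empirical risk for nonconvex losses*, Ann. Statist., 46 (2018), 2747–2774.

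[14] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, and L. A. Aguirre, *On the smoothness of nonlinear system identification*, Automatica, 121 (2020), 109158.

[15] M. M. Tobenkin, I. R. Manchester, and A. Megretski, *Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling*, IEEE Trans. Automat. Control, 62 (2017), arXiv:1701.06652.

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[17] C. Zimmer, F. T. Bergmann, and S. Sahle, *Reducing local minima in fitness landscapes of parameter estimation by using piecewise evaluation and state estimation*, arXiv:1601.04458, 2016.
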